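# SieveZO: Multi-Scale Sparse Zeroth-Order Optimization with Near-Optimal Fisher-Dependent Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods fine-tune large models from loss values alone, but their standard query bounds grow linearly with the number of parameters $d$. CurvZO (Wang et al., 2026a) aims to reduce this cost by perturbing about $B$ parameters per query, sampled according to the Fisher diagonal $F_{ii}$. Its convergence theorem requires this diagonal to be known and leaves a non-vanishing error floor. We propose **SieveZO**, which perturbs at most $B$ parameters per query and needs no information about the diagonal except a bound $M\ge\sum_i\sqrt{F_{ii}}$. For an $L$-smooth loss with initial gap $D$ and $\sum_iF_{ii}\le V$, it attains after $T$ queries
$$
\mathbb E\|\nabla\mathcal L(\hat\omega)\|^2=O\left(\sqrt{\frac{LD\,(M^2+dV/B)\log(2d)\log(2B)}{T}}\right).
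$$
The bound has no variance floor and no smoothing bias. Up to logarithms, it replaces the factor $d$ in the classical complexity by $d_{\rm eff}+d/B$, where $d_{\rm eff}=M^2/V$. The same replacement holds for the faster rate under a Lipschitz Hessian. We also prove lower bounds against all adaptive algorithms. In a high-dimensional, high-noise regime, they match the first rate up to logarithms for $B\ge d/d_{\rm eff}^2$, and the better of the two rates for $B\ge d/d_{\rm eff}$.

## 1. Introduction

Much of the memory used to fine-tune a large language model (LLM) is spent on backpropagation. ZO methods such as MeZO (Malladi et al., 2023) avoid it by estimating gradients from pairs of forward passes. The price is a larger number of queries. If stochastic gradients have second moment at most $V$, the classical analysis needs $O(dVLD/\delta^4)$ queries to reach gradient norm $\delta$ (Ghadimi & Lan, 2013). Without further structure, the product $d\delta^{-4}$ cannot be improved (Xia & Yuan, 2026).

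A natural source of structure is the uneven sensitivity of the parameters. CurvZO (Wang et al., 2026a) perturbs parameter $i$ with probability $\pi_i\propto\sqrt{F_{ii}}$, subject to $\sum_i\pi_i=B$. Its main result, Theorem 3.8 of that paper, states that
$$
\min_{0\le t\le T}\mathbb E\|\nabla\mathcal L(\omega_t)\|^2\le\frac{12LD}{T+1}+\frac{2C_{\rm var}M^2}{3B}+O(d\epsilon^2),\tag{1}
$$
where $\epsilon$ is the perturbation scale and $C_{\rm var}$ is an unspecified variance constant.

However, the right side of (1) does not tend to zero, and the theorem uses the exact Fisher diagonal, which ZO feedback does not reveal. Moreover, we show that any constant for which the underlying variance bound holds makes the floor at least as large as the initial squared gradient norm. The bound therefore does not establish a benefit from anisotropy.

We are left with a question: *Can scalar feedback from sparse perturbations exploit an unknown, changing Fisher diagonal, and how large must the perturbation budget be?*

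In this work, we answer it with **SieveZO**. The method queries random groups of parameters at geometrically decreasing group sizes. Large groups measure sensitive parameters often, and small groups isolate the remaining parameters from them. A clipping rule selects a suitable scale for each parameter without estimating any Fisher entry.

Our contributions are the following.

- **A Limit of Curvature-Guided Sampling.** When sampling probabilities increase with $F_{ii}$, the CurvZO estimator has second moment at least that of the dense estimator (Proposition 3.2).

- **Multi-Scale Gradient Estimation.** From $\tilde O(N)$ sparse queries, we estimate the gradient with mean squared error $O((M^2+dV/B)/N)$. Only second moments of the noise are assumed (Proposition 3.4).

- **Convergence Without a Floor.** SieveZO needs $\tilde O((d_{\rm eff}+d/B)VLD/\delta^4)$ queries. This improves the classical bound by the factor $\min\{B,d/d_{\rm eff}\}$, up to logarithms. With a Lipschitz Hessian, the exponent $4$ becomes $7/2$ (Theorem 3.8).

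- **Lower Bounds on the Role of the Budget.** In explicit parameter ranges, both $M^2$ and $dV/B$ are necessary. In particular, no algorithm can replace the coefficient $M^2$ by $M^2/B$ (Theorem 3.9).

## 2. Preliminaries

### 2.1. Zeroth-Order Optimization

We minimize $\mathcal L(\omega)=\mathbb E_\xi\,\ell(\omega;\xi)$ over $\omega\in\mathbb R^d$, where $\xi$ is a minibatch. The starting point satisfies $\mathcal L(\omega_0)-\inf\mathcal L\le D$. A *query* specifies $\omega$, a direction $v$ and a scale $\epsilon>0$. It draws a fresh minibatch and returns
$$
\Delta=\frac{\ell(\omega+\epsilon v;\xi)-\ell(\omega-\epsilon v;\xi)}{2\epsilon}.\tag{2}
$$
The Fisher diagonal is $F_{ii}(\omega)=\mathbb E(\partial_i\ell(\omega;\xi))^2$. By Jensen's inequality, it is at most the per-example quantity used by Wang et al. (2026a). We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_0$ for the number of nonzero entries. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

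The dense estimator $\Delta v$ with $v\sim\mathcal N(0,I_d)$ has second moment $(d+2)\sum_iF_{ii}$ in the limit $\epsilon\to0$. Used in SGD, it gives the benchmark $O(dVLD/\delta^4)$. For a $\rho$-Lipschitz Hessian, using it in the online-to-nonconvex conversion of Cutkosky et al. (2023) gives the leading term $O(dVD\sqrt\rho/\delta^{7/2})$. The lower bound of Xia and Yuan (2026) matches the first benchmark in high dimension when $LD\le V$. It allows minibatch reuse, and it constrains neither $M$ nor $B$.

### 2.2. Sparsity in ZO

One line of work makes the *perturbation* sparse. Sparse-MeZO (Liu et al., 2024) selects parameters by magnitude, and SensZOQ (Guo et al., 2025) uses a precomputed Fisher mask. CurvZO and AdaLeZO (Wang et al., 2026b) update sampling probabilities online and apply inverse-probability weights. Given the sampling distribution, these estimators are linear in the response.

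A second line assumes that the *gradient* is sparse. Balasubramanian and Ghadimi (2022) obtain $O((s\log d)^2/\delta^4)$ queries for $s$-sparse gradients, with smoothness measured in the $\ell_\infty$ norm. Wang et al. (2018) and Cai et al. (2022) apply sparse recovery to convex problems. Here smoothness is Euclidean, the gradient and its noise may both be dense, and the important coordinates may change from one iterate to the next. Effective dimensions defined through the Hessian spectrum (Yue et al., 2023) describe a different structure, which we do not assume.

## 3. SieveZO

Fix an integer budget $B\in\{1,\dots,d\}$. Every query made by SieveZO satisfies $\|v\|_0\le B$.

**Assumption 3.1 (Fisher Bounds).** Each $\ell(\cdot\,;\xi)$ is continuously differentiable, $\mathbb E\nabla\ell=\nabla\mathcal L$, and for all $\omega$,
$$
\sum_i\sqrt{F_{ii}(\omega)}\le M,\qquad\sum_iF_{ii}(\omega)\le V.
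$$
In addition, $\mathbb E\|\nabla\ell(\omega;\xi)-\nabla\ell(\omega';\xi)\|^2\le\bar L^2\|\omega-\omega'\|^2$ for all $\omega,\omega'$ and some finite $\bar L>0$.

The constant $\bar L$ only determines how small $\epsilon$ must be. It enters no query bound. Our upper bounds use the two Fisher inequalities only at the points where a gradient is estimated.

One may always replace $V$ by $\min\{V,M^2\}$ and $M$ by $\min\{M,\sqrt{dV}\}$. Thus the bound $V$ is no additional restriction, and we assume $V\le M^2\le dV$. Define
$$
d_{\rm eff}=\frac{M^2}{V}\in[1,d],\qquad\Gamma=M^2+\frac{dV}{B},\qquad\Lambda=\log(2d)\log(2B).
$$
The quantity $d_{\rm eff}$ is the Fisher analogue of the effective support size of Wang et al. (2026a).

### 3.1. Limits of Curvature-Guided Sampling

CurvZO takes $v_i=m_iz_i$ with independent $m_i\sim\mathrm{Bernoulli}(\pi_i)$ and $z_i\sim\mathcal N(0,1)$, and sets $\tilde g_i=\Delta v_i/\pi_i$. As in its variance analysis, consider the limiting response $\Delta=\langle\nabla\ell(\omega;\xi),v\rangle$.

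**Proposition 3.2 (Second Moment of the Reweighted Estimator).** *Suppose that $\pi_i\in(0,1]$ and $(\pi_i-\pi_j)(F_{ii}-F_{jj})\ge0$ for all $i,j$. Then*
$$
\mathbb E\|\tilde g\|^2\ge(d+2)\sum_iF_{ii}.
$$

Appendix A contains the proof. The hypothesis covers the square-root rule, with or without clipping at one.

The derivation of (1) uses $\mathbb E\|\tilde g\|^2\le C_{\rm var}M^2/B$ at every iterate. By Proposition 3.2, the floor in (1) is then at least $\frac23(d+2)\|\nabla\mathcal L(\omega_0)\|^2$. The cause is interference: a sensitive parameter that is perturbed often adds noise to the estimate of every parameter perturbed with it.

### 3.2. Multi-Scale Sparse Gradient Estimation

With known $F_{ii}$, Neyman allocation of $N$ single-coordinate queries would give squared error of order $M^2/N$. We aim for this error without knowing the allocation. Our estimator combines random signed groups, as in CountSketch (Charikar et al., 2002), with geometric scales (Indyk & Woodruff, 2005), medians of means (Nemirovski & Yudin, 1983), and a variant of the selection rule of Lepski (1990).

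**Definition 3.3.** Given a point $\omega$ and an integer $N\ge1$, let $K_j=2^j\lceil d/B\rceil$. If $N<K_0$, set $\hat g_N=0$. Otherwise, let $J$ be the least $j\ge0$ with $K_j\ge\min\{d,N\}$, and fix $0<\epsilon\le M/(2\bar Ld\sqrt N)$. A *sweep at scale $j$* has three steps.

1. Cut the coordinates into consecutive chunks of length $K_j$, the last possibly shorter. For each chunk, draw an independent uniform shift $U\in\mathbb Z_{K_j}$, and give its $a$-th coordinate the label $a+U \bmod K_j$. Coordinates with equal labels form a group.
2. For each nonempty group, make $\lceil N/K_j\rceil$ queries at $\omega$. Each direction $v$ has fresh independent uniform signs on the group and is zero elsewhere.
3. For each $i$, record the average of $\Delta v_i$ over the queries of its group.

Let $R$ be the least odd integer with $R\ge10+\log_2d$. For $0\le j\le J$, let $Y_{ij}$ be the median of the records for coordinate $i$ from $R$ independent sweeps at scale $j$. Put $Y_{i,J+1}=0$ and $r_j=48M/\sqrt{K_jN}$. Compute
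$$
y_{i0}=Y_{i0},\qquad y_{i,j+1}=\operatorname{median}\{Y_{i,j+1},\ y_{ij}-r_j,\ y_{ij}+r_j\}\quad(0\le j\le J),\tag{3}
$$
and set $(\hat g_N)_i=y_{i,J+1}$.

As in MeZO, the groups and signs can be regenerated from random seeds. It suffices to store the scalar responses and decode the coordinates one at a time.

**Proposition 3.4 (Error of the Multi-Scale Estimator).** *Under Assumption 3.1, $\hat g_N$ uses at most $C\Lambda N$ queries, each with $\|v\|_0\le B$. For an absolute constant $C_0\ge2$,*
$$
\mathbb E\|\hat g_N-\nabla\mathcal L(\omega)\|^2\le\frac{C_0\Gamma}{N}.
$$

The proof is in Appendix B. To see the idea, write $\sigma_i=\sqrt{F_{ii}}$. With $K$ groups, the error in coordinate $i$ is of order $\sqrt{K/N}\,(\sigma_i+M/K)$. At $K\approx M/\sigma_i$, its square is of order $M\sigma_i/N$, and these terms sum to at most $M^2/N$. The budget forces $K\ge d/B$, which produces the second term of $\Gamma$.

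**Bias Correction.** The faster rate requires a nearly unbiased estimator of small cost. We obtain one by randomized multilevel debiasing (Blanchet & Glynn, 2015; Asi et al., 2021). Put $\hat g^{(0)}=0$ and $\hat g^{(j)}=\hat g_{2^j}$ for $j\ge1$. Given a depth $k\ge1$, set
$$
\bar g=2^j\big(\hat g^{(j)}-\hat g^{(j-1)}\big)\quad\text{with probability }2^{-j},\qquad j=1,\dots,k,
$$
and set $\bar g=0$ with the remaining probability.

**Proposition 3.5 (Near-Unbiasedness).** *Under Assumption 3.1, $\bar g$ uses at most $C\Lambda k$ queries in expectation, and*
$$
\|\mathbb E\bar g-\nabla\mathcal L(\omega)\|^2\le C_0\Gamma2^{-k},\qquad\mathbb E\|\bar g\|^2\le6C_0\Gamma k.
$$

See Appendix C for the proof.

### 3.3. Convergence Analysis

We use the two smoothness conditions of Wang et al. (2026a). Each one suffices for a separate rate.

**Assumption 3.6 (Lipschitz Gradient).** The map $\nabla\mathcal L$ is $L$-Lipschitz.

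**Assumption 3.7 (Lipschitz Hessian).** The map $\nabla^2\mathcal L$ is $\rho$-Lipschitz in operator norm, where $\rho>0$.

SieveZO iterates $\omega_{t+1}=\omega_t-\hat g_N(\omega_t)/L$ and returns a uniformly random iterate. Its accelerated variant, specified in Appendix D, uses $\bar g$ in the conversion of Cutkosky et al. (2023).

**Theorem 3.8.** *Let Assumption 3.1 hold and let $\delta>0$.*

*(a) Under Assumption 3.6, SieveZO returns $\hat\omega$ with $\mathbb E\|\nabla\mathcal L(\hat\omega)\|^2\le\delta^2$ after at most*
$$
C\Lambda\,\frac{LD}{\delta^4}\left(M^2+\frac{dV}{B}\right)
$$
*queries. Equivalently, $T$ queries suffice for $\mathbb E\|\nabla\mathcal L(\hat\omega)\|^2\le C\sqrt{\Lambda LD\Gamma/T}$.*

*(b) Under Assumption 3.7, the accelerated variant attains $\mathbb E\|\nabla\mathcal L(\hat\omega)\|^2\le\delta^2$ with an expected number of queries at most*
$$
C\Lambda\log^2\!\left(2+\frac\Gamma{\delta^2}\right)\left(\frac{D\sqrt\rho}{\delta^{7/2}}+\frac1{\delta^2}\right)\left(M^2+\frac{dV}{B}\right).
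$$

The proof is in Appendix D. Since $\Gamma=V(d_{\rm eff}+d/B)\le2dV$, neither bound exceeds its benchmark in Section 2.1 by more than logarithms.

When $B$ is a fixed fraction of $d$, as in the fixed-budget experiments of Wang et al. (2026a), we have $\Gamma=O(M^2)$. The explicit dependence on $d$ is then polylogarithmic. For example, suppose the $i$-th largest Fisher entry is at most $i^{-2}$ at every point, in an order that may vary with $\omega$. Then $\Gamma=O(\log^2(2d))$, whereas $dV$ is of order $d$.

### 3.4. Budget Selection and Optimality

Theorem 3.8 improves linearly with $B$ until $B^\star=d/d_{\rm eff}$ and then saturates. The next result shows that this transition is a property of the problem. It allows arbitrary query points and perturbation sizes. It also allows the budget to hold only on average, so it covers Bernoulli masks.

**Theorem 3.9.** *There are absolute constants $c,C_1>0$ with the following property. Let $\rho\in(0,\infty]$, where $\rho=\infty$ means that Assumption 3.7 is dropped. Put $\kappa=D\min\{L,\sqrt{\rho\delta}\}/\delta^2$. Suppose that, for some integer $s$,*
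$$
\kappa\ge C_1,\qquad s\ge\max\{d_{\rm eff},\,C_1\log(M/\delta)\},\qquad s\kappa\le d\le\frac{M^2}{\kappa\delta^2}.\tag{4}
$$
*Let $\bar L$ be sufficiently large in terms of the other parameters. Consider a randomized adaptive algorithm with oracle (2). Suppose that on every instance satisfying Assumptions 3.1, 3.6 and 3.7 with gap at most $D$, it makes at most $T$ queries in expectation, has $\mathbb E\sum_t\|v_t\|_0\le BT$, and attains $\mathbb E\|\nabla\mathcal L(\hat\omega)\|^2\le\delta^2$. Then:*

*(a) For every $B$,*
$$
T\ge c\,\frac{D\min\{L,\sqrt{\rho\delta}\}}{\delta^4}\,M^2.
$$

*(b) If $\rho=\infty$, then also*
$$
T\ge c\,\frac{LD}{\delta^4}\,M^2\min\left\{\frac d{sB},\,s\right\}.
$$

The proof is in Appendix E. Take $s=\lceil\max\{d_{\rm eff},C_1\log(M/\delta)\}\rceil$ and suppose that (4) holds. For smooth losses and $B\ge d/d_{\rm eff}^2$, the minimum in (b) equals $d/(sB)$, so the minimax query complexity is
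$$
\tilde\Theta\left(\frac{LDV}{\delta^4}\Big(d_{\rm eff}+\frac dB\Big)\right).
$$
This covers every budget when $d_{\rm eff}\ge\sqrt d$. Under both smoothness assumptions and $B\ge B^\star$, the complexity is $\tilde\Theta(DM^2\min\{L,\sqrt{\rho\delta}\}/\delta^4)$.

In the worst case, therefore, a more concentrated Fisher diagonal makes a *larger* budget useful, because the few important parameters must be found again whenever they change. The budget rule of CurvZO moves in the opposite direction.

## 4. Conclusion

Sparse ZO optimization can exploit an anisotropic Fisher diagonal without learning it. Reweighted curvature-guided masks keep the second moment of the dense estimator, while multi-scale queries with nonlinear decoding reduce its order from $dV$ to $M^2+dV/B$, up to logarithms. This removes the floor from the CurvZO guarantee and gives near-optimal query bounds in the ranges of Section 3.4.

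## 5. Limitations

Our results concern query complexity in exact arithmetic. We report no experiments, and Proposition 3.2 does not address the empirical gains of CurvZO. The method needs bounds on the problem constants and a small perturbation scale.

The lower bounds require (4), which is a high-noise condition because it implies $V\ge\kappa^2\delta^2$. They leave the optimal budget dependence open for $B<d/d_{\rm eff}^2$, and for $B<d/d_{\rm eff}$ under a Lipschitz Hessian. They do not cover methods that reuse a minibatch across queries or rely on a small $\bar L$.

## Impact Statement

This is a theoretical study of optimization from function values. It may inform the design of fine-tuning methods for hardware with limited memory.

## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

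Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

Balasubramanian, K. and Ghadimi, S. Zeroth-order nonconvex stochastic optimization: Handling constraints, high dimensionality, and saddle points. *Found. Comput. Math.*, 2022.

Blanchet, J. and Glynn, P. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

Cai, H., McKenzie, D., Yin, W., and Zhang, Z. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM J. Optim.*, 2022.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.

Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

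Duchi, J., Jordan, M., Wainwright, M., and Wibisono, A. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

Guo, W., et al. Zeroth-order fine-tuning of LLMs with transferable static sparsity. *ICLR*, 2025.

Indyk, P. and Woodruff, D. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

Lepski, O. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

Liu, Y., et al. Sparse MeZO: Less parameters for better performance in zeroth-order LLM fine-tuning. arXiv:2402.15751, 2024.

Malladi, S., et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

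Wang, S., Chen, Z., and Tang, M. CurvZO: Adaptive curvature-guided sparse zeroth-order optimization for efficient LLM fine-tuning. arXiv:2603.21725, 2026a.

Wang, F., Shen, L., Ding, L., Xue, C., Liu, Y., and Ding, C. Universally empowering zeroth-order optimization via adaptive layer-wise sampling. arXiv:2604.18264, 2026b.

Wang, Y., Du, S., Balakrishnan, S., and Singh, A. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018.

Xia, Y. and Yuan, X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

Yue, P., Yang, L., Fang, C., and Lin, Z. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

## A. Proof of Proposition 3.2

The entries of $v$ are independent and symmetric, with $\mathbb Ev_i^2=\pi_i$ and $\mathbb Ev_i^4=3\pi_i$. As in Appendix D of Wang et al. (2026a), this gives
$$
\mathbb E\tilde g_i^2=\frac1{\pi_i}\Big(3F_{ii}+\sum_{j\ne i}\pi_jF_{jj}\Big).
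$$
Summing over $i$,
$$
\mathbb E\|\tilde g\|^2=\Big(\sum_i\frac1{\pi_i}\Big)\Big(\sum_j\pi_jF_{jj}\Big)+\sum_i\Big(\frac3{\pi_i}-1\Big)F_{ii}.
$$
Cauchy–Schwarz gives $\sum_i1/\pi_i\ge d^2/\sum_i\pi_i$. Chebyshev's sum inequality gives $\sum_j\pi_jF_{jj}\ge d^{-1}(\sum_j\pi_j)(\sum_jF_{jj})$. The first term is therefore at least $d\sum_iF_{ii}$. The second is at least $2\sum_iF_{ii}$. ∎

## B. Proof of Proposition 3.4

Write $g=\nabla\mathcal L(\omega)$ and $\sigma_i=\sqrt{F_{ii}(\omega)}$, so that $|g_i|\le\sigma_i$. Note that $K_0\le2d/B$. If $N<K_0$, the error is $\|g\|^2\le V\le2\Gamma/N$. From now on, assume $N\ge K_0$.

**Step 1: Cost.** We have $K_J\le2\min\{d,N\}$, and hence $2^J\le2B$. A sweep uses at most $N+K_j\le3N$ queries, so the total is at most $3NR(J+1)\le C\Lambda N$. A group contains at most one coordinate from each chunk. Its size is therefore at most $\lceil d/K_j\rceil\le\min\{B,3d/K_j\}$.

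**Step 2: One Sweep.** Since $\Delta=\frac12\int_{-1}^1\langle\nabla\ell(\omega+t\epsilon v;\xi),v\rangle\,dt$, Assumption 3.1 gives
$$
\mathbb E_\xi\big|\Delta-\langle\nabla\ell(\omega;\xi),v\rangle\big|\le\frac{\bar L\epsilon\|v\|^2}2\le\frac M{\sqrt{K_jN}}.
$$
Condition on the group $\mathcal G$ containing $i$. The variables $\langle\nabla\ell(\omega;\xi),v\rangle v_i$ are independent across queries, with mean $g_i$ and second moment $\sum_{l\in\mathcal G}\sigma_l^2$. Their average has expected absolute error at most $\sqrt{K_j/N}\sum_{l\in\mathcal G}\sigma_l$.

Each $l\ne i$ belongs to $\mathcal G$ with probability at most $1/K_j$. The record $X$ for coordinate $i$ thus satisfies
$$
\mathbb E|X-g_i|\le\mu_{ij}:=\sqrt{\frac{K_j}N}\Big(\sigma_i+\frac{2M}{K_j}\Big).
$$

**Step 3: Medians.** If $|Y_{ij}-g_i|>t\mu_{ij}$, at least half of the $R$ records have this property. Markov's inequality and a union bound give
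$$
\mathbb P(|Y_{ij}-g_i|>t\mu_{ij})\le(4/t)^{R/2}\qquad(t\ge1).
$$
For the excess $e_{ij}=(|Y_{ij}-g_i|-16\mu_{ij})_+$, it follows that
$$
\mathbb Ee_{ij}^2\le\mu_{ij}^2\int_{16}^\infty2t\,(4/t)^{R/2}\,dt\le2^{10-R}\mu_{ij}^2\le\frac{\mu_{ij}^2}d.
$$
Using $\sum_{j\le J}K_j\le4d$ and $\sum_{j\le J}1/K_j\le2$, we obtain
$$
\sum_{i,j}\mathbb Ee_{ij}^2\le\frac1{dN}\sum_{j=0}^J\Big(2VK_j+\frac{8dM^2}{K_j}\Big)\le\frac{24M^2}N.\tag{5}
$$

**Step 4: Scale Selection.** Fix $i$ and first suppose that $e_{ij}=0$ for all $j\le J$. Call $j\le J$ *valid* if $\sigma_i\le M/K_j$. The valid scales form an initial segment, and each satisfies $|Y_{ij}-g_i|\le16\mu_{ij}\le r_j$.

Recursion (3) projects $Y_{i,j+1}$ onto $[y_{ij}-r_j,y_{ij}+r_j]$. If this interval contains $g_i$, the projection does not increase the distance to $g_i$. By induction, $|y_{ij}-g_i|\le r_j$ for every valid $j$. For every $j\le J$, we also have
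$$
|y_{i,J+1}-y_{ij}|\le\sum_{l=j}^Jr_l\le4r_j.
$$
Let $E_i=|y_{i,J+1}-g_i|$. There are three cases.

*Case 1: no scale is valid.* Then $M/K_0<\sigma_i$, so $E_i\le16\mu_{i0}+4r_0\le240\,\sigma_i\sqrt{K_0/N}$.

*Case 2: the largest valid scale is $j<J$.* Then $M/K_j<2\sigma_i$, so $E_i^2\le25r_j^2\le CM\sigma_i/N$.

*Case 3: $J$ is valid.* The last step projects $0$ onto an interval of length $2r_J$ that contains $g_i$. Hence $E_i\le\min\{\sigma_i,2r_J\}$. If $K_J\ge N$, then $E_i^2\le\sigma_i^2\le M\sigma_i/N$. Otherwise $K_J\ge d$, and $E_i^2\le4r_J^2\le CM^2/(dN)$.

In every case,
$$
E_i^2\le\frac CN\Big(K_0\sigma_i^2+M\sigma_i+\frac{M^2}d\Big).\tag{6}
$$

**Step 5: Combining the Bounds.** The median is $1$-Lipschitz in the maximum norm. Hence so is the map from $(Y_{i0},\dots,Y_{iJ})$ to $y_{i,J+1}$.

For general inputs, project each $Y_{ij}$ onto $[g_i-16\mu_{ij},g_i+16\mu_{ij}]$. The projected inputs satisfy the hypothesis of Step 4, and the output changes by at most $\max_je_{ij}$. The actual squared error in coordinate $i$ is therefore at most twice the right side of (6) plus $2\sum_je_{ij}^2$. Summing over $i$ and using (5) gives $C(K_0V+M^2)/N\le C_0\Gamma/N$. ∎

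## C. Proof of Proposition 3.5

By Proposition 3.4, $\mathbb E\|\hat g^{(j)}-\nabla\mathcal L(\omega)\|^2\le C_0\Gamma2^{-j}$ for $j\ge1$. This also holds for $j=0$, because $V\le\Gamma$. The mean telescopes to $\mathbb E\bar g=\mathbb E\hat g^{(k)}$, so Jensen's inequality gives the bias bound. Next,
$$
\mathbb E\|\bar g\|^2=\sum_{j=1}^k2^j\,\mathbb E\|\hat g^{(j)}-\hat g^{(j-1)}\|^2\le\sum_{j=1}^k2^j\cdot2C_0\Gamma(2^{-j}+2^{1-j})=6C_0\Gamma k.
$$
The expected cost is at most $\sum_{j=1}^k2^{-j}C\Lambda2^j=C\Lambda k$. ∎

## D. Proof of Theorem 3.8

If $\delta^2\ge V$, both methods return $\omega_0$ without a query. Assume $\delta^2<V\le\Gamma$.

### D.1. Part (a)

Smoothness gives $\|\nabla\mathcal L(\omega_0)\|^2\le2LD$, so we may also assume $\delta^2<2LD$. Take $N=\lceil2C_0\Gamma/\delta^2\rceil$ and run $n=\lceil4LD/\delta^2\rceil$ steps. With $g_t=\nabla\mathcal L(\omega_t)$, the descent inequality reads
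$$
\mathcal L(\omega_{t+1})\le\mathcal L(\omega_t)-\frac{\|g_t\|^2}{2L}+\frac{\|\hat g_N(\omega_t)-g_t\|^2}{2L}.
$$
Apply Proposition 3.4 conditionally on $\omega_t$ and telescope:
$$
\frac1n\sum_{t=0}^{n-1}\mathbb E\|g_t\|^2\le\frac{2LD}n+\frac{C_0\Gamma}N\le\delta^2.
$$
The output is uniform on $\omega_0,\dots,\omega_{n-1}$. The number of queries is at most $C\Lambda nN\le C\Lambda LD\Gamma/\delta^4$. ∎

### D.2. Part (b)

**Step 1: The Method.** Put $\gamma=\delta/13$ and use depth $k=\lceil\log_2(64C_0\Gamma/\gamma^2)\rceil$. Then $\bar g$ has bias at most $\gamma/8$ and second moment at most $G^2:=6C_0\Gamma k$. Set
$$
r=\sqrt{\frac\gamma{2\rho}},\qquad m=\Big\lceil\frac{64G^2}{\gamma^2}\Big\rceil,\qquad n=\Big\lceil\frac{4D}{r\gamma}\Big\rceil,\qquad a=\frac rm,\qquad\eta=\frac a{G\sqrt m}.
$$
A *run* starts at $\omega_0$ and consists of $n$ consecutive epochs of $m$ steps. An epoch starts from the current point $x_0$ with $h_1=0$. At step $t$, draw $U_t$ uniformly from $[0,1]$ and set
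$$
x_t=x_{t-1}+h_t,\qquad w_t=x_{t-1}+U_th_t,\qquad h_{t+1}=\Pi(h_t-\eta\bar g_t).
$$
Here $\bar g_t$ is a fresh estimate at $w_t$, and $\Pi$ projects onto the ball of radius $a$ about zero. The run returns the average $\bar w$ of the points $w_t$ in a uniformly random epoch.

**Step 2: One Run.** We follow Cutkosky et al. (2023), keeping track of the bias. For $\|u\|\le a$, expanding $\|h_t-\eta\bar g_t-u\|^2$ and telescoping gives
$$
\sum_t\langle\bar g_t,h_t-u\rangle\le\frac{a^2}{2\eta}+\frac\eta2\sum_t\|\bar g_t\|^2.
$$
This holds for all such $u$ simultaneously. Choosing the best $u$ yields
$$
\mathbb E\sum_t\langle\bar g_t,h_t\rangle\le-a\,\mathbb E\Big\|\sum_t\bar g_t\Big\|+aG\sqrt m.
$$
Let $A=\frac1m\sum_t\nabla\mathcal L(w_t)$. The bias bound and orthogonality of martingale differences give
$$
\mathbb E\Big\|\sum_t\bar g_t\Big\|\ge m\,\mathbb E\|A\|-\frac{m\gamma}8-G\sqrt m.
$$
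Integrating over $U_t$ and using the bias bound once more,
$$
\mathbb E[\mathcal L(x_m)-\mathcal L(x_0)]=\mathbb E\sum_t\langle\nabla\mathcal L(w_t),h_t\rangle\le-r\,\mathbb E\|A\|+\frac{r\gamma}4+\frac{2rG}{\sqrt m}\le-r\,\mathbb E\|A\|+\frac{r\gamma}2.
$$
Summing over epochs, the random epoch satisfies $\mathbb E\|A\|\le D/(rn)+\gamma/2\le3\gamma/4$.

Each $w_t$ is within distance $r$ of $\bar w$. When we expand $\nabla\mathcal L(w_t)$ about $\bar w$, the linear terms average to zero. Thus $\|A-\nabla\mathcal L(\bar w)\|\le\rho r^2/2=\gamma/4$, and $\mathbb E\|\nabla\mathcal L(\bar w)\|\le\gamma$.

**Step 3: Validation.** After a run, compute $\hat g_N(\bar w)$ with $N=\lceil C_0\Gamma/\gamma^2\rceil$. Accept $\bar w$ if $\|\hat g_N(\bar w)\|\le6\gamma$, and otherwise start an independent run.

With probability at least $3/4$, the gradient at $\bar w$ has norm at most $4\gamma$. Given $\bar w$, the estimation error is at most $2\gamma$ with probability at least $3/4$. So a run is accepted with probability more than $1/2$. Also,
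$$
\mathbb E\big[\|\nabla\mathcal L(\bar w)\|^2\mathbf 1_{\rm accept}\big]\le2(6\gamma)^2+2\gamma^2=74\gamma^2.
$$
The accepted point therefore satisfies $\mathbb E\|\nabla\mathcal L(\hat\omega)\|^2\le148\gamma^2\le\delta^2$. By Wald's identity, the expected cost is at most $C\Lambda(nmk+N)$, which gives the stated bound. ∎

## E. Proof of Theorem 3.9

We use a chain in the style of Carmon et al. (2020), whose next link is visible only on a rare event, as in Arjevani et al. (2023). The sign-flipping argument for part (a) is of the Assouad type used by Duchi et al. (2015). Accumulating an information cost over simulated stages also appears in Xia and Yuan (2026). The additional ingredients here are links with hidden sparse supports, control of $\sum_i\sqrt{F_{ii}}$, and a bound on what a query reveals about coordinates that it does not perturb.

### E.1. The Objective

Let $c_1\le1/4$ be a small absolute constant, fixed in Section E.2. The constant $C_1$ is chosen last. Set
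$$
n=\lfloor c_1\kappa\rfloor,\qquad b=\lfloor d/s\rfloor,\qquad p=\frac{s\delta^2}{c_1M^2}.
$$
For large $C_1$, condition (4) gives
$$
n\ge\frac{c_1\kappa}2\ge1,\qquad b\ge\frac d{2s}\ge2n,\qquad\frac1p\ge\frac{nd}s\ge n.\tag{7}
$$
It also gives $\log(M/\delta)\ge1$, so $s\ge C_1$.

Take $q=1$ for part (a) and $q=s$ for part (b). Arrange $sb$ of the coordinates into $q$ *rows*, each consisting of $b$ *cells* of $s/q$ coordinates.

For $k=1,\dots,n$ in turn, choose one previously unused cell uniformly in each row, independently across rows. Let $S_k$ be the union of these cells. The vector $u_k$ has independent uniform entries $\pm s^{-1/2}$ on $S_k$ and vanishes elsewhere. Thus $u_1,\dots,u_n$ are unit vectors with disjoint supports.

Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $\phi:\mathbb R\to[0,4]$ with compactly supported derivatives, such that $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$, and $\phi(t)=t+2$ on $[-1,1]$. With $z_0=1$, define
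$$
H(z)=-\sum_{k=1}^n\psi(z_{k-1})\phi(z_k).
$$
Then $-A_0\le\partial_kH\le0$ for an absolute constant $A_0\ge1$. Put $A_1=1+\sup\psi'$ and $R_0=6(A_0A_1+1)$, and let
$$
\chi(y)=\Big(1-\psi\Big(\frac{\|y\|}{2R_0}\Big)\Big)y.
$$
This map is the identity for $\|y\|\le R_0$. Its norm is at most $2R_0$, and its Jacobian has norm at most $A_1$.

On each cell $\mathcal G$, set $P(x)_{\mathcal G}=q^{-1/2}\chi(\sqrt q\,x_{\mathcal G})$. Set $P(x)=0$ on the remaining coordinates. With $R_1=R_0\sqrt n$, define
$$
z_k(x)=\langle u_k,P(x)\rangle,\qquad Q(x)=\frac{R_1^2}4\Big(\sqrt{1+\|x\|^2/R_1^2}-1\Big),\qquad f(x)=H(z(x))+Q(x).
$$
We have $\|P(x)_{S_k}\|\le2R_0$. If $(x,S_k)$ is independent of the signs of $u_k$, Hoeffding's inequality therefore gives
$$
\mathbb P(|z_k(x)|>1/4)\le2e^{-c_3s},\qquad c_3=\frac1{128R_0^2}.\tag{8}
$$

**Lemma E.1.** *We have $f(0)-\inf f\le4n$, $\|\nabla f\|\le C\sqrt n$, $\|\nabla^2f\|\le C$ and $\|\nabla^3f\|\le C\sqrt q$. If $z_k(x)<1$ for some $k$, then $\|\nabla f(x)\|\ge c_0:=1/(6R_0)$.*

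*Proof.* The gap bound follows from $-4n\le H\le0$ and $Q\ge Q(0)=0$. The vectors $\nabla z_k$ have disjoint supports and norm at most $A_1$. Hence $\|\nabla(H\circ z)\|\le A_0A_1\sqrt n$. Also, $\|\nabla Q\|\le R_1/4$.

The second and third derivatives of $\chi$ and $Q$ have norms bounded by absolute constants. The same holds for $H$, since each of its terms involves only two adjacent coordinates. On each cell of $S_k$, the vector $u_k$ has norm $q^{-1/2}$. For $m\in\{2,3\}$, it follows that
$$
\sum_k\big|\nabla^mz_k[h,\dots,h]\big|\le Cq^{(m-2)/2}\sum_{\mathcal G}\|h_{\mathcal G}\|^m\le Cq^{(m-2)/2}\|h\|^m.
$$
The chain rule and $\|\nabla H\|_\infty\le A_0$ now give the derivative bounds.

For the last claim, first suppose $\|x\|\ge R_1$. Then $\|\nabla Q(x)\|\ge R_1/6=(A_0A_1+1)\sqrt n$, so $\|\nabla f(x)\|\ge1$.

Otherwise, $\nabla Q(x)=\lambda x$ with $\lambda\in[1/6,1/4]$. Take the first $k$ with $z_k<1$, and let $A=-\partial_kH(z)\in[0,A_0]$. If $z_k\ge-1$, then $A\ge\phi'(z_k)=1$. In this case and in the case $z_k<-1$, we get $A-\lambda z_k\ge1/6$.

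For a cell $\mathcal G\subseteq S_k$, put $y=\sqrt q\,x_{\mathcal G}$ and $e=\sqrt q\,(u_k)_{\mathcal G}$, so that $\|e\|=1$. Let
$$
\theta_{\mathcal G}=\sqrt q\,\|(\nabla f)_{\mathcal G}\|=\|A\,\nabla\chi(y)^\top e-\lambda y\|.
$$
If $\|y\|\le R_0$, then $\theta_{\mathcal G}\ge A-\lambda\langle e,\chi(y)\rangle$. If $\|y\|>R_0$, then $\theta_{\mathcal G}\ge R_0/6-A_0A_1=1$, while $A-\lambda\langle e,\chi(y)\rangle\le A_0+R_0/2\le R_0$. In both cases,
$$
R_0\theta_{\mathcal G}\ge A-\lambda\langle e,\chi(y)\rangle.
$$
The right side averages to $A-\lambda z_k$ over the $q$ cells of $S_k$. Hence $\|\nabla f\|\ge(q^{-1}\sum_{\mathcal G\subseteq S_k}\theta_{\mathcal G}^2)^{1/2}\ge1/(6R_0)$. ∎

### E.2. The Sample Losses

Put $\nu_l=\psi(2|z_l|)$, and define the smooth selectors
$$
a_k=\psi(z_{k-1})\Big[1-\psi\big(\|(\nu_k,\dots,\nu_n)\|_{2n}\big)\Big],
$$
where $\|\cdot\|_{2n}$ is the $\ell_{2n}$ norm. If $a_k>0$, then $z_{k-1}>1/2$ and $|z_l|<1/2$ for all $l\ge k$. So at most one selector is positive at any point. The others have zero gradient there, because they are nonnegative.

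The gradient of the $\ell_{2n}$ norm on $\mathbb R^n$ has $\ell_1$ norm at most $n^{1/(2n)}\le2$. Thus $\sum_l|\partial a_k/\partial z_l|\le C$. Each $\nabla z_l$ has at most $s$ nonzero entries, so as functions of $x$ the selectors satisfy
$$
\|\nabla a_k\|\le C,\qquad\|\nabla a_k\|_1\le C\sqrt s.\tag{9}
$$

A sample $\xi$ consists of independent variables $\beta\sim\mathrm{Bernoulli}(p)$, $\zeta_k\sim\mathcal N(0,I_d/s)$ and $\eta_k\sim\mathcal N(0,1)$, for $k\le n$. Define
$$
Z_k(x)=z_k(x)+\sum_{j\in S_k}\zeta_{k,j}P(x)_j+\eta_k,\qquad f(x;\xi)=f(x)+\sum_ka_k(x)\Big(z_k(x)-\frac\beta pZ_k(x)\Big).
$$
The sample values and gradients are unbiased. The sample Hessian is bounded by a parameter-dependent multiple of $1+\sum_k(\|\zeta_k\|+|\eta_k|)$. This gives a finite mean-square smoothness constant, uniformly over $u_1,\dots,u_n$.

**Fisher Bounds.** We have $|z_k|\le C$ and $\mathbb EZ_k^2\le C$. The vectors $\nabla z_k$ and $\nabla Z_k$ are supported on $S_k$ and have second moment at most $C$. Only one selector contributes at each point. By Minkowski's inequality, Lemma E.1, (9) and (7), the Fisher diagonal of $f(\cdot\,;\xi)$ satisfies
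$$
\sum_iF_{ii}\le C\Big(n+\frac1p\Big)\le\frac Cp,\qquad\sum_i\sqrt{F_{ii}}\le C\Big(\sqrt{nd}+\sqrt{\frac sp}\Big)\le C\sqrt{\frac sp}.
$$

**Scaling.** Let $\gamma=2\delta/c_0$ and $r=C_2\delta/\min\{L,\sqrt{\rho\delta}\}$. Set $\omega_0=0$ and $\ell(\omega;\xi)=\gamma r\,f(\omega/r;\xi)$.

For a large absolute constant $C_2$, Lemma E.1 gives Assumption 3.6. It also gives Assumption 3.7 when $q=1$. The gap is at most $4n\gamma r\le Cc_1D$. The Fisher diagonal of $\ell$ satisfies $\sum_i\sqrt{F_{ii}}\le C\sqrt{c_1}M$ and $\sum_iF_{ii}\le Cc_1M^2/s\le Cc_1V$.

Choose $c_1$ so small that these three bounds are at most $D$, $M$ and $V$. Every instance is then admissible, and
$$
\min_kz_k(\omega/r)<1\quad\Longrightarrow\quad\|\nabla\mathcal L(\omega)\|\ge2\delta.\tag{10}
$$
From now on we use the variable $x=\omega/r$. A query is equivalent to a pair $(x,x')$ with reply $f(x;\xi)-f(x';\xi)$. We give it the *weight* $1+\|x-x'\|_0/B$.

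**Locality.** Suppose that $|z_l(x)|\le1/4$ for all $l\ge k$. Then all chain terms and selectors with index above $k$ vanish, and $a_k=\psi(z_{k-1})$. The term $a_kz_k$ cancels the dependence of the $k$-th chain term on $z_k$. Since $\nu_k=\dots=\nu_n=0$, the earlier selectors involve only $z_1,\dots,z_{k-1}$. Therefore
$$
f(x;\xi)=\Phi_k(x;\xi)-\frac\beta p\,\psi(z_{k-1}(x))\,Z_k(x),\tag{11}
$$
where $\Phi_k$ is an expression, defined for all $x$, that involves only $u_1,\dots,u_{k-1}$, $\beta$ and $(\zeta_l,\eta_l)_{l<k}$.

### E.3. The Cost of One Link

Fix $k$ and condition on $u_1,\dots,u_{k-1}$. A *probe* is a pair $(x,x')$ with reply $\alpha Z_k(x)-\alpha'Z_k(x')$, where $\alpha=\psi(z_{k-1}(x))$, $\alpha'=\psi(z_{k-1}(x'))$, and $(\zeta_k,\eta_k)$ is fresh. Probes are weighted like queries. Define
$$
W=\begin{cases}c_2s,&q=1,\\ c_2\min\{d/B,\,s^2\},&q=s.\end{cases}
$$

**Lemma E.2.** *Let $c_2\le c_3/2$ be a sufficiently small absolute constant, and let $s$ exceed a sufficiently large one. Suppose that an adaptive procedure makes probes of total weight at most $W$ and then lists at most $e^{c_2s}$ points. With probability at least $9/10$, all listed points satisfy $|z_k|\le1/4$.*

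*Proof.* We may assume that the procedure is deterministic. It makes at most $W$ probes. Let $\mathcal T$ be its transcript and let $S=S_k$. Let $\iota_1,\dots,\iota_s$ be the elements of $S$ in a fixed order, indexed by row when $q=s$. Let $\varsigma_i$ be the sign of $u_k$ at $\iota_i$.

Put $w=\alpha P(x)-\alpha'P(x')$ and $\tau=\alpha-\alpha'$. Given $u_k$ and the past, the reply has law
$$
\mathcal N\Big(s^{-1/2}\sum_i\varsigma_iw_{\iota_i},\ \ \tau^2+s^{-1}\sum_iw_{\iota_i}^2\Big).\tag{12}
$$
Let $\mathbb P$ be the law of $(\mathcal T,S,\varsigma)$. Let $t_i$ be the total variation distance between $\mathbb P$ and its image under flipping $\varsigma_i$. We first prove
$$
\frac1s\sum_it_i\le C\sqrt{c_2}.\tag{13}
$$

*Case $q=1$.* Flipping $\varsigma_i$ changes (12) by a Kullback–Leibler (KL) divergence of at most $2w_{\iota_i}^2/\|w_S\|^2$, or zero if $w_S=0$. These bounds sum over $i$ to at most $2$. By the chain rule, the divergences from $\mathbb P$ to its $s$ flipped versions sum to at most $2W$. Pinsker's inequality and Cauchy–Schwarz give (13).

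*Case $q=s$.* Cells are now single coordinates. Say that a probe *touches* $j$ if $x_j\ne x'_j$. If it does not touch $\iota_i$, then $w_{\iota_i}=\tau P(x)_{\iota_i}$, so
$$
w_{\iota_i}^2\le4R_0^2\tau^2/s.\tag{14}
$$
Fix $i$. Let $\mathbb P^0$ be the law obtained by deleting the $i$-th term from both sums in (12) for every probe. Let $\mathbb P^1$ be the law obtained by deleting it only for probes that touch $\iota_i$.

These two reply rules differ only for a probe that does not touch $\iota_i$ and has $\tau\ne0$. The replies then have laws $\mathcal N(m+\mu,\sigma^2+\mu^2)$ under $\mathbb P^1$ and $\mathcal N(m,\sigma^2)$ under $\mathbb P^0$, where $\mu^2=w_{\iota_i}^2/s$ and $\sigma^2\ge\tau^2$. By (14), the KL divergence from the first to the second is at most $\mu^2/\sigma^2\le4R_0^2/s^2$. Since $W\le c_2s^2$, the chain rule and Pinsker's inequality give
$$
\mathrm{TV}(\mathbb P^1,\mathbb P^0)\le\vartheta:=2R_0\sqrt{c_2}.
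$$

Let $\mathcal E_i$ be the event that $\iota_i$ is ever touched. The experiments $\mathbb P$ and $\mathbb P^1$ can be coupled to agree up to and including the choice of the first probe that touches it. Hence $\mathrm{TV}(\mathbb P,\mathbb P^1)\le\mathbb P(\mathcal E_i)$.

Order the touched coordinates of row $i$ by the time of their first touch, breaking ties by index. Let $\mathcal E_i'$ be the event that $\iota_i$ is among the first $\lfloor\sqrt{c_2}\,b\rfloor$ of them. The same coupling shows $\mathbb P(\mathcal E_i')=\mathbb P^1(\mathcal E_i')$. Under $\mathbb P^0$, the position $\iota_i$ is independent of $\mathcal T$ and uniform on at least $b/2$ values. Therefore $\mathbb P(\mathcal E_i')\le2\sqrt{c_2}+\vartheta$.

On $\mathcal E_i\setminus\mathcal E_i'$, more than $\sqrt{c_2}\,b$ coordinates of row $i$ are touched. At most $WB\le c_2d\le2c_2sb$ coordinates are touched in total, so this occurs in at most $2\sqrt{c_2}\,s$ rows. Thus
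$$
\frac1s\sum_i\mathbb P(\mathcal E_i)\le4\sqrt{c_2}+\vartheta.
$$
The law $\mathbb P^0$ is invariant under flipping $\varsigma_i$. Hence $t_i\le2\,\mathrm{TV}(\mathbb P,\mathbb P^0)\le2\mathbb P(\mathcal E_i)+2\vartheta$, which proves (13).

*From (13) to the list.* Let $\pi$ be the posterior probability that $\varsigma_i=1$ given $(\mathcal T,S,\varsigma_{-i})$. Then $t_i=\mathbb E|2\pi-1|$. By concavity, the binary entropy of $\pi$ is at least $(1-|2\pi-1|)\log2$. Since the signs are independent, their mutual information with $(\mathcal T,S)$ satisfies
$$
\mathrm I(\varsigma;\mathcal T,S)\le\sum_i\mathrm I(\varsigma_i;\mathcal T,S,\varsigma_{-i})\le(\log2)\sum_it_i\le C\sqrt{c_2}\,s.
$$
Let $\mathcal A$ be the event that a listed point has $|z_k|>1/4$. If $\varsigma$ were independent of $(\mathcal T,S)$, then by (8) this event would have probability at most $2e^{-c_3s/2}$. Data processing for the indicator of $\mathcal A$ gives
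$$
\mathbb P(\mathcal A)\le\frac{C\sqrt{c_2}\,s+\log2}{c_3s/2-\log2}\le\frac1{10}
$$
for small $c_2$ and large $s$. ∎

### E.4. Summing over the Links

Suppose for contradiction that $T\le nW/(400p)$. Each of $n$, $W$ and $1/p$ is at most $M^2/\delta^2$, so $T\le(M/\delta)^6$. For large $C_1$, condition (4) then gives $n(40T+2)\le e^{c_2s}$.

**Step 1: Truncation.** The expected total weight of the queries is at most $2T$. Stop the algorithm with output $0$ just before its total weight would exceed $20T$. This alters the run with probability at most $1/10$.

**Step 2: A Simulated Run.** Run the truncated algorithm with a counter $k$, initially $1$. When it submits a pair, repeatedly increment $k$ as long as $k\le n$ and one of the two points has $|z_k|>1/4$. If $k$ reaches $n+1$, stop. Otherwise, answer using the right side of (11) with the current $k$. Process the output as a final pair that receives no answer.

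For each $l$, the pairs answered with counter below $l$ are determined by $u_1,\dots,u_{l-1}$, the samples, and the algorithm's randomness. These and $S_l$ are jointly independent of the signs of $u_l$. By (8), the probability that some answered pair has $|z_l|>1/4$ for an index $l$ above its counter is at most $80nTe^{-c_3s}\le1/10$.

Outside this event, (11) shows that the simulated and actual truncated runs agree until the simulation stops. If the actual output has $z_k\ge1$ for every $k$, the counter must then reach $n+1$.

**Step 3: Short Stages.** Stage $k$ is the period during which the counter equals $k$. Call a query *informative* if its sample has $\beta=1$. Call stage $k$ *short* if the counter passes beyond $k$ and the informative queries answered in that stage have total weight at most $W$.

Condition on $u_1,\dots,u_{k-1}$ and on the simulation up to the start of stage $k$. This history does not involve $u_k$, so $u_k$ has the law used in Lemma E.2.

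A procedure can continue the simulation with the counter frozen at $k$. It draws $\beta$ and the noise of the earlier links itself, and it needs a probe only when $\beta=1$. It stops before the probe weight would exceed $W$. It then lists all submitted points, including the pair pending at the start of the stage and any output.

If the stage is short, this list contains a point with $|z_k|>1/4$. By Lemma E.2, each stage is short with probability at most $1/10$. By Markov's inequality, at least $n/2$ stages are short with probability at most $1/5$.

**Step 4: Conclusion.** The weight of each query is chosen before its sample is drawn. The total informative weight therefore has mean at most $20pT$. It reaches $nW/2$ with probability at most $40pT/(nW)\le1/10$.

If the counter reaches $n+1$, then either at least $n/2$ stages are short or the informative weight is at least $nW/2$. Adding the probabilities from all four steps, the original algorithm outputs a point with $\min_kz_k\ge1$ with probability at most
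$$
\frac1{10}+\frac1{10}+\frac15+\frac1{10}=\frac12.
$$
By (10), some fixed choice of $u_1,\dots,u_n$ gives $\mathbb E\|\nabla\mathcal L(\hat\omega)\|^2\ge2\delta^2$, a contradiction. Hence
$$
T>\frac{nW}{400p}\ge c\,\frac{\kappa M^2}{\delta^2}\cdot\frac Ws.
$$
Taking $q=1$ proves part (a), and taking $q=s$ proves part (b). ∎
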